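\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\def\S{\mathbb{S}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\T{\mathcal{T}}
\def\oo{\mathcal{O}}
\def\fff{\mathtt{F}}
\def\dist{\mathop{\rm dist}\nolimits}

\begin{document}

\title{Common Bases for Semi-Uniform Feller Stochastic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-uniform Feller continuity of a stochastic kernel is equivalent to an equicontinuity condition on a countable base of the topology, where the base may change with the parameter. This paper asks when one base serves all values of the parameter. For a $\sigma$-compact parameter set, this happens exactly when arbitrarily fine noise-free quantizations of the hidden variable can be added to the observation without destroying semi-uniform Feller continuity. If, in addition, the laws of the hidden variable locally form a set of finite Hausdorff dimension, as they do under H\"older dependence on a Euclidean parameter, then it happens exactly when their atoms form a zero-dimensional set. For atomless laws on $\R^d,$ $d\ge2,$ indexed by $[0,1],$ a modulus of continuity guarantees a common base if and only if it is H\"older along a sequence of scales. Finally, let the laws on $\R^d$ give mass $O(h(r))$ to balls of radius $r,$ where $h(r)\downarrow0$ as $r\downarrow0$ and $h(r)/r^\alpha$ is nonincreasing. Then metric entropy $o\big(\int_\delta^1 dr/(rh(r))\big)$ guarantees a common base, and for $\alpha<d-1$ the symbol $o$ cannot be replaced with $O.$
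\\
\textbf{Keywords} Stochastic kernel; semi-uniform Feller; continuity set; small boundary property; metric entropy; quantization.\\
\textbf{AMS(2020) subject classification:} Primary 60B10, Secondary 60J05, 54F45, 28A78
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with the semi-uniform Feller stochastic kernels of Feinberg, Kasyanov, and Zgurovsky \cite{SUF}. Such a kernel gives the joint law of a hidden variable and an observation as a function of a parameter. It is weakly continuous in the hidden variable, uniformly over all events concerning the observation. The property is useful in control because it passes from a Markov decision process with incomplete information to the corresponding process of belief states \cite[Theorem~6.2]{FKZSIAM}.

The notion grew out of an earlier condition \cite[Theorem~4.4]{Steklov}, which requires equicontinuity on one fixed countable base of the topology of the hidden space. Semi-uniform Feller continuity is equivalent to the same condition with a base that depends on the parameter \cite[Theorem~4]{SUF}. This dependence cannot always be removed. The example given in \cite[Example~1]{SUF} is a unit mass that moves along the real line.

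We ask whether moving atoms are the only obstruction. They are when the parameter ranges over a $\sigma$-compact Euclidean set and the law of the hidden variable depends on it in a H\"older way. Under every modulus of continuity that is worse than all H\"older moduli, there are atomless counterexamples in the plane. If the laws are quantitatively diffuse, then less continuity is needed, and we find the order of the threshold. The question also has a meaning in control. For a $\sigma$-compact parameter set, it is equivalent to asking whether the hidden variable can be measured by arbitrarily accurate noise-free digital sensors while the kernel remains semi-uniform Feller.

The closest earlier work belongs to topological dynamics. A set of measures has the \emph{small boundary property} if the topology has a base of sets whose boundaries are null for all these measures. For invariant measures this notion comes from Shub and Weiss \cite{SW} and Lindenstrauss and Weiss \cite{LW}. Kulesza \cite{Ku} established it for finite-dimensional systems whose periodic points form a zero-dimensional set. Kerr, Kopsacheilis, and Petrakos \cite{KKP} and Elliott and Niu \cite{EN} established it for minimal actions under topological assumptions on the set of ergodic measures. These results use the group action. General closed sets of measures on compact spaces are considered in \cite{EN,KL,KLTV}. For them, Elliott and Niu \cite[Theorems~2.9, 2.12, and~3.5]{EN} characterize the property through approximation of functions and through real rank zero, and they derive it from a divisibility condition. The criteria below are of a different kind: they concern the metric size of the set of measures and can be checked from a modulus of continuity. We know of no earlier criteria of this kind.

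Throughout, $\S_1,$ $\S_2,$ and $\S_3$ are Borel subsets of Polish spaces, and $\rho$ is the metric on $\S_1.$ We write $B(x;r)$ for an open ball, $\bar A$ and $\partial A$ for the closure and the boundary of $A,$ and $\B(\S)$ for the Borel $\sigma$-field of $\S.$ The set $\P(\S_1)$ of probability measures carries the Kantorovich-Rubinshtein metric
\[
\rho_\P(\mu,\nu):=\sup\Big\{\int f\,d\mu-\int f\,d\nu\,:\, |f|\le1,\ f\mbox{ is $1$-Lipschitz}\Big\},
\]
which metrizes weak convergence. For $K\subset\P(\S_1),$ the Hausdorff dimension $\dim_HK$ refers to this metric, and $N(K,\delta)$ is the least number of closed balls of radius $\delta$ with centers in $K$ that cover $K.$ A set is \emph{zero-dimensional} if its relative topology has a base of clopen sets; this includes the empty set.

For a stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3$ and for $A\in\B(\S_1),$ put
\[
\mu_s(A):=\Psi(A\times\S_2|s),\quad K_\Psi:=\{\mu_s: s\in\S_3\},\quad
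\fff^\Psi_A:=\{s\mapsto\Psi(A\times B|s): B\in\B(\S_2)\}.
\]
We call the measures $\mu_s$ the \emph{marginals} of $\Psi.$

\begin{definition}[\cite{SUF}]
The kernel $\Psi$ is \emph{semi-uniform Feller} if
\[
\sup_{B\in\B(\S_2)}\Big|\int_{\S_1\times B} f(x)\,\Psi(dx,dy|s^{(n)})-\int_{\S_1\times B} f(x)\,\Psi(dx,dy|s)\Big|\to0
\]
whenever $s^{(n)}\to s$ in $\S_3$ and $f$ is bounded and continuous on $\S_1.$
\end{definition}

The marginals of such a kernel are weakly continuous in $s.$ When $\S_2$ is a singleton, nothing more is required. We use the following known result.

\begin{theorem}[{\cite[Theorem~3(a,d)]{SUF}}]\label{th:known}
The kernel $\Psi$ is semi-uniform Feller if and only if $\fff^\Psi_A$ is equicontinuous at $s$ for all $s\in\S_3$ and $A\in\B(\S_1)$ with $\mu_s(\partial A)=0.$
\end{theorem}

Section~\ref{sec:equiv} defines common bases and relates them to quantized observations and to the small boundary property (Theorem~\ref{th:equiv}). Section~\ref{sec:main} contains the main results, Theorems~\ref{th:dim} and~\ref{th:entropy} and Corollary~\ref{cor:moduli}. Section~\ref{sec:control} gives an application to control. The theorems are proved in Section~\ref{sec:proofs}.

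\section{Common Bases and Quantized Observations}\label{sec:equiv}

This section reduces the question to a property of the set $K_\Psi.$ We first give a name to the condition from \cite[Theorem~4.4]{Steklov}.

\begin{definition}
A \emph{common base} for $\Psi$ is a countable base $\tau_b$ of the topology on $\S_1$ such that $\S_1\in\tau_b$ and, for every finite intersection $\oo$ of members of $\tau_b,$ the set $\fff^\Psi_\oo$ is equicontinuous at all points of $\S_3.$
\end{definition}

A \emph{quantizer} is a finite or countable Borel partition $\D=\{D_1,D_2,\ldots\}$ of $\S_1.$ Its \emph{mesh} is the supremum of the diameters of the cells $D_i.$ If the index of the cell containing the hidden variable is added to the observation, then $\Psi$ becomes the kernel $\Psi^\D$ on $\S_1\times(\S_2\times\mathbb N)$ given $\S_3$ defined by
\[
\Psi^\D(A\times B\times\{i\}|s):=\Psi((A\cap D_i)\times B|s).
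\]

\begin{theorem}\label{th:equiv}
For a semi-uniform Feller kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3,$ consider the conditions:
\begin{itemize}
\item[{\rm(a)}] $\Psi$ has a common base;
\item[{\rm(b)}] there are quantizers $\D$ of arbitrarily small mesh for which $\Psi^\D$ is semi-uniform Feller;
\item[{\rm(c)}] there is a zero-dimensional set $Z\in\B(\S_1)$ with $\mu_s(Z)=1$ for all $s\in\S_3;$
\item[{\rm(d)}] the open sets $\oo$ with $\mu_s(\partial\oo)=0$ for all $s\in\S_3$ form a base of the topology on $\S_1.$
\end{itemize}
Conditions {\rm(c)} and {\rm(d)} are equivalent. They imply {\rm(a)} and {\rm(b)}, with finite quantizers if $\S_1$ is compact. If $\S_3$ is $\sigma$-compact, then all four conditions are equivalent.
\end{theorem}

Section~\ref{sec:proofs} contains the proof. Condition (d) is the small boundary property of $K_\Psi,$ and its equivalence to (c) is classical dimension theory. The sets in (a) and (b) need not have null boundaries themselves, as any constant kernel shows.

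\section{Existence of Common Bases}\label{sec:main}

This section first treats finite-dimensional families of marginals and then determines how large an infinite-dimensional family may be. Let
\[
{\rm At}(\Psi):=\{x\in\S_1:\ \mu_s(\{x\})>0\mbox{ for some }s\in\S_3\}.
\]

\begin{Assumption}\label{as:dim}
Every point of $\S_3$ has a neighborhood $V$ with $\dim_H\{\mu_s:s\in V\}<\infty.$
\end{Assumption}

Assumption~\ref{as:dim} holds if $\S_3$ lies in a Euclidean space and $s\mapsto\mu_s$ is locally H\"older, with any positive exponent. It places no restriction on the dimension of $\S_1.$

\begin{theorem}\label{th:dim}
Let $\Psi$ be semi-uniform Feller and satisfy Assumption~\ref{as:dim}.
\begin{itemize}
\item[{\rm(i)}] If the marginals are atomless, then conditions {\rm(a)--(d)} of Theorem~\ref{th:equiv} hold.
\item[{\rm(ii)}] If $\S_3$ is $\sigma$-compact, then $\Psi$ has a common base if and only if ${\rm At}(\Psi)$ is zero-dimensional.
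\end{itemize}
\end{theorem}

In \cite[Example~1]{SUF} the set ${\rm At}(\Psi)$ is the whole line, so that example is an instance of statement~(ii).

In the rest of this section $\S_1=\R^d$ with the maximum norm $|\cdot|.$ For $\alpha>0,$ an \emph{$\alpha$-gauge} is a nondecreasing function $h:(0,1]\to(0,1]$ such that $h(0+)=0,$ $h(1)=1,$ and $h(r)/r^\alpha$ is nonincreasing. Such a function is continuous. We measure how diffuse the marginals are by the bound
\begin{equation}\label{eq:frost}
\mu_s(B(x;r))\le Mh(r),\qquad s\in\S_3,\ x\in\R^d,\ 0<r\le1,
\end{equation}
where $M$ is a constant. The critical metric entropy turns out to be
\[
\Gamma_h(\delta):=\int_\delta^1\frac{dr}{r\,h(r)},\qquad 0<\delta\le1.
\]

\begin{theorem}\label{th:entropy}
Let $\S_1=\R^d,$ and let $h$ be an $\alpha$-gauge.
\begin{itemize}
\item[{\rm(i)}] If a semi-uniform Feller kernel $\Psi$ satisfies \eqref{eq:frost} and
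\begin{equation}\label{eq:small}
\liminf_{\delta\downarrow0}\frac{\log N(K_\Psi,\delta)}{\Gamma_h(\delta)}=0,
\end{equation}
then conditions {\rm(a)--(d)} of Theorem~\ref{th:equiv} hold.
\item[{\rm(ii)}] Let $\alpha<d-1,$ let $\S_3=[0,1],$ and let $\S_2$ be a singleton. There is a semi-uniform Feller kernel $\Psi$ without a common base that satisfies \eqref{eq:frost} and, for some constant $C,$
\begin{equation}\label{eq:mod}
\rho_\P(\mu_s,\mu_{s'})\le\delta\quad\mbox{whenever}\quad 0<\delta\le\tfrac12\ \mbox{ and }\ |s-s'|\le e^{-C\Gamma_h(\delta)}.
\end{equation}
In particular, $\log N(K_\Psi,\delta)=O(\Gamma_h(\delta))$ as $\delta\downarrow0.$
\end{itemize}
\end{theorem}

Theorems~\ref{th:dim} and~\ref{th:entropy} are proved in Section~\ref{sec:proofs}. We now express them through moduli of continuity. A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0.$ A kernel given $[0,1]$ \emph{admits} $\omega$ if $\rho_\P(\mu_s,\mu_{s'})\le C'\omega(|s-s'|)$ for some $C'$ and all $s\ne s'.$

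\begin{corollary}\label{cor:moduli}
Consider semi-uniform Feller kernels with $\S_1=\R^d,$ $d\ge2,$ and $\S_3=[0,1].$
\begin{itemize}
\item[{\rm(i)}] Let $\omega$ be a modulus. All such kernels that admit $\omega$ and have atomless marginals have common bases if and only if
\begin{equation}\label{eq:holder}
\liminf_{u\downarrow0}u^{-\gamma}\omega(u)=0\quad\mbox{for some }\gamma>0.
\end{equation}
\item[{\rm(ii)}] Let \eqref{eq:frost} hold with $h(r)=r^\alpha.$ If $\alpha>d-1,$ then a common base exists. If $\alpha\le d-1,$ then it exists provided that the kernel admits a modulus $\omega(u)=o(|\log u|^{-1/\alpha}),$ $u\downarrow0.$ For $\alpha<d-1$ this is false with $O$ in place of $o.$
\end{itemize}
\end{corollary}

\underline{Proof.} (i) Under \eqref{eq:holder}, there are arbitrarily small $u$ for which $K_\Psi$ is covered by $\lceil1/u\rceil$ sets of diameter at most $u^\gamma.$ Hence $\dim_HK_\Psi\le1/\gamma,$ and Theorem~\ref{th:dim}(i) applies.

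If \eqref{eq:holder} fails, then $\theta(u):=\log\omega(u)/\log u\to0$ as $u\downarrow0.$ Choose $u_0<1$ such that $\omega\le1/2$ and $\theta\le1$ on $(0,u_0],$ and put
\[
h(r):=\max\Big\{\sqrt r,\ \sup_{u\le u_0}\sqrt{\theta(u)\min\{1,r/\omega(u)\}}\Big\}.
\]
This is a $\frac12$-gauge. In particular, $h(0+)=0,$ because $\theta$ is small near $0$ and $\omega$ is bounded below away from $0.$ Moreover,
\[
\Gamma_h(\omega(u))\le\frac{|\log\omega(u)|}{h(\omega(u))}\le\sqrt{\theta(u)}\,|\log u|,\qquad u\le u_0.
\]
Thus $u\le e^{-C\Gamma_h(\omega(u))}$ for small $u.$ Since also $\rho_\P\le2,$ the kernel from Theorem~\ref{th:entropy}(ii) admits $\omega.$ Its marginals are atomless by \eqref{eq:frost}.

(ii) A bounded part of a hyperplane is covered by $O(r^{1-d})$ balls of radius $r.$ So for $\alpha>d-1$ all boxes have null boundaries, and (d) holds. The other two claims follow from Theorem~\ref{th:entropy}, because $\Gamma_h(\delta)=(\delta^{-\alpha}-1)/\alpha$ and $N(K_\Psi,C'\omega(u))\le\lceil1/u\rceil.$ \hfill$\Box$

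\begin{remark}{\rm
For $\alpha=d-1$ we prove that \eqref{eq:small} is sufficient, but we do not prove that it is sharp.}
\end{remark}

\section{Application to Control of Markov Processes with Quantized Observations}\label{sec:control}

Consider the system $x_{t+1}=F(x_t,a_t,w_t),$ where $x_t\in\R^d,$ the controls $a_t$ belong to a $\sigma$-compact set $\mathbb A\subset\R^p,$ the function $F$ is Borel, and the disturbances $w_t$ are independent copies of a random element $w.$ Let $T(\,\cdot\,|s)$ be the law of $F(s,w)$ for $s=(x,a).$ The controller learns only which cell of a quantizer $\D$ contains the state. The joint kernel of the next state and the next observation is then $T^\D.$

According to \cite[Theorem~6.2]{FKZSIAM}, this kernel is semi-uniform Feller if and only if the joint kernel of the next belief state and the next observation is. In that case the transition probability of the belief states is weakly continuous. The standard sufficient conditions \cite{FKZ,KSY} require continuity in total variation of either the transition kernel or the observation kernel. The latter fails for every nonconstant quantizer on $\R^d,$ and the former may fail when the disturbance has fewer dimensions than the state. In recent work on partition observations, nullity of the cell boundaries under the predictive laws is imposed as a hypothesis \cite[Assumption~8]{DGM}. The following corollary tells when suitable quantizers exist.

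\begin{corollary}\label{cor:control}
Suppose that every point of $\R^d\times\mathbb A$ has a neighborhood on which $\mathsf E|F(s,w)-F(s',w)|\le C|s-s'|^\gamma$ for some $C,\gamma>0.$ Then $T^\D$ is semi-uniform Feller for some quantizers of arbitrarily small mesh if and only if ${\rm At}(T)$ is zero-dimensional.
\end{corollary}

\underline{Proof.} We have $\rho_\P(T(\,\cdot\,|s),T(\,\cdot\,|s'))\le\mathsf E|F(s,w)-F(s',w)|.$ Thus $T$ is weakly continuous and satisfies Assumption~\ref{as:dim}. Apply Theorems~\ref{th:equiv} and~\ref{th:dim}(ii) with a singleton $\S_2.$ \hfill$\Box$

\begin{example}{\rm
Let $x_{t+1}=x_t+w_ta_t$ in $\R^2,$ where $a_t$ is a unit vector and $w_t$ is uniform on $[0,1].$ If one cell of $\D$ is a convex polygon with nonempty interior, then $T^\D$ is not semi-uniform Feller. Indeed, the probability of that cell jumps when a segment parallel to one of its sides is moved across that side. In particular, all rectangular grids fail. The transition laws are atomless, however, so Corollary~\ref{cor:control} provides arbitrarily fine quantizers for which $T^\D$ is semi-uniform Feller.}
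\end{example}

\section{Proofs of Theorems~\ref{th:equiv}, \ref{th:dim}, and \ref{th:entropy}}\label{sec:proofs}

We use two facts about separable metric spaces; see Engelking \cite[Theorems~1.3.1 and~1.2.11]{En}.
\begin{itemize}
\item[(D1)] A countable union of closed zero-dimensional sets is zero-dimensional.
\item[(D2)] If $Z$ is zero-dimensional and $F_0,F_1$ are disjoint closed sets, then there is an open set $\oo\supset F_0$ with $\bar\oo\cap F_1=\emptyset$ and $\partial\oo\cap Z=\emptyset.$
\end{itemize}

Call a closed set $F\subset\S_1$ \emph{$\varepsilon$-split} if it is a union of relatively clopen subsets of diameter at most $\varepsilon.$ The next lemma is a version of a criterion of Kerr and Szab\'o \cite[Theorem~5.5]{KS}; see also \cite[Proposition~3.4]{KLTV}.

\begin{lemma}\label{lem:split}
Let $\S_3$ be $\sigma$-compact. Suppose that for every compact $S\subset\S_3$ and all $\varepsilon,\eta>0$ there is an $\varepsilon$-split set $F$ with $\mu_s(F)\ge1-\eta$ for all $s\in S.$ Then condition {\rm(c)} holds.
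\end{lemma}

\underline{Proof.} Fix $S$ and $\eta,$ and intersect the sets corresponding to the pairs $(1/n,\eta2^{-n}),$ $n=1,2,\ldots.$ The intersection is closed and zero-dimensional, and its $\mu_s$-measure is at least $1-\eta$ for $s\in S.$ Let $Z$ be the union of these intersections over $\eta=1,1/2,1/3,\ldots$ and over countably many compact sets $S$ covering $\S_3.$ By (D1), $Z$ is zero-dimensional. \hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:equiv}.} Here ``null'' means null for every $\mu_s.$

(c) $\Leftrightarrow$ (d). Given (c), apply (D2) to a point and the complement of a ball around it. Given (d), extract a countable base $\tau_b$ of sets with null boundaries. The complement of the union of these boundaries satisfies (c).

(d) $\Rightarrow$ (a). Finite intersections of members of $\tau_b\cup\{\S_1\}$ have null boundaries, so Theorem~\ref{th:known} applies.

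(d) $\Rightarrow$ (b). Cover $\S_1$ by sets $\oo_1,\oo_2,\ldots\in\tau_b$ of diameter at most $\varepsilon.$ Finitely many suffice if $\S_1$ is compact. The sets $D_i:=\oo_i\setminus\bigcup_{l<i}\oo_l$ and $R_m:=\S_1\setminus\bigcup_{i\le m}D_i$ have null boundaries. Let $s^{(n)}\to s$ and $\mu_s(\partial A)=0.$ For every Borel $B'\subset\S_2\times\mathbb N,$ the quantity $|\Psi^\D(A\times B'|s^{(n)})-\Psi^\D(A\times B'|s)|$ is at most
\[
\sum_{i\le m}\sup_{B\in\B(\S_2)}\big|\Psi((A\cap D_i)\times B|s^{(n)})-\Psi((A\cap D_i)\times B|s)\big|+\mu_{s^{(n)}}(R_m)+\mu_s(R_m).
\]
By Theorem~\ref{th:known}, this bound tends to $2\mu_s(R_m),$ which tends to $0$ as $m\to\infty.$ By Theorem~\ref{th:known} again, $\Psi^\D$ is semi-uniform Feller.

For the remaining implications we fix a compact set $S\subset\S_3$ and $\varepsilon,\eta>0,$ and we verify the hypothesis of Lemma~\ref{lem:split}.

(a) $\Rightarrow$ (c). Cover $\S_1$ by members $\oo_1,\oo_2,\ldots$ of the common base with diameters at most $\varepsilon.$ The indicator of $\oo_n$ is an increasing limit of continuous functions $\varphi_k\ge0$ whose closed supports lie in $\oo_n.$ The continuous functions $s\mapsto\int\varphi_k\,d\mu_s$ increase to $s\mapsto\mu_s(\oo_n),$ which is continuous by (a). By Dini's theorem, there is a closed set $F_n\subset\oo_n$ with $\mu_s(\oo_n\setminus F_n)\le\eta2^{-n}$ for all $s\in S.$ The set $F:=\S_1\setminus\bigcup_n(\oo_n\setminus F_n)$ has the required measure. It is $\varepsilon$-split because $F\cap\oo_n=F\cap F_n.$

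(b) $\Rightarrow$ (c). Take $\D$ as in (b) with mesh at most $\varepsilon.$ Then $s\mapsto\int_{D_i}\varphi\,d\mu_s$ is continuous for every bounded continuous $\varphi.$ Dini's theorem gives $m$ with $\mu_s(D_1\cup\dots\cup D_m)\ge1-\eta/2$ on $S.$ Fix $i\le m.$ For continuous $\varphi:\S_1\to[0,1],$ the function
\[
e_\varphi(s):=\int|\mathbf I_{D_i}-\varphi|\,d\mu_s=\int\varphi\,d\mu_s+\int_{D_i}(1-2\varphi)\,d\mu_s
\]
is continuous on $S$ and affine in $\varphi.$ The uniform closure of the convex set $\{e_\varphi\}$ contains $0.$ Otherwise the Hahn-Banach and Riesz theorems would give a finite signed measure $\pi$ on $S$ with $\inf_\varphi\int e_\varphi\,d\pi>0.$ This is impossible, since the functions $\varphi$ approximate $\mathbf I_{D_i}$ in $L^1$ of the finite measure $\int\mu_s\,|\pi|(ds).$

Choose $\varphi_i$ with $\int|\mathbf I_{D_i}-\varphi_i|\,d\mu_s\le\eta/(6m)$ on $S.$ The closed sets
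\[
F_i:=\bar D_i\cap\{\varphi_i\ge2/3\}\cap\bigcap_{l\le m,\ l\ne i}\{\varphi_l\le1/3\},\qquad i\le m,
\]
are disjoint, so their union $F$ is $\varepsilon$-split. At each point of $D_i\setminus F_i$ we have $|\mathbf I_{D_l}-\varphi_l|>1/3$ for some $l\le m.$ Markov's inequality now gives $\mu_s(F)\ge1-\eta$ on $S.$ \hfill$\Box$

\medskip
To construct null boundaries, we use zero sets of randomly perturbed functions. Zero sets of perturbed functions were used for this purpose by Lindenstrauss \cite[Section~6]{Li}. Combining a random perturbation with a covering estimate is familiar from embedding theory \cite{SYC}. Here the set being covered is a set of measures. The link with the metric $\rho_\P$ is the inequality
\begin{equation}\label{eq:KR}
\nu(\{x:\dist(x,A)<r\})\ge\mu(A)-\rho_\P(\mu,\nu)/r,\qquad A\in\B(\S_1),\ 0<r\le1,
\end{equation}
which is obtained from the test function $(r-\dist(x,A))^+.$

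Let $\varphi_1,\varphi_2,\ldots$ list the functions $(r-\rho(\,\cdot\,,z))^+,$ where $r\in(0,1]$ is rational and $z$ belongs to a countable dense subset of $\S_1.$ Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1].$ The random function $\xi:=\sum_n2^{-n}U_n\varphi_n$ is $1$-Lipschitz and takes values in $[0,1].$

\begin{lemma}\label{lem:generic}
Let $K\subset\P(\S_1),$ and let $k$ be a positive integer with $\dim_HK<k.$ Let $g$ be a Lipschitz function on $\S_1,$ let $t>0,$ and put $f:=g+t\xi.$ With probability one, the restriction of every $\mu\in K$ to $\{f=0\}$ is concentrated on fewer than $k$ points.
\end{lemma}

\underline{Proof.} Let $L$ be a nonrandom Lipschitz constant of $f.$ Suppose that the support of the restriction of $\mu$ to $\{f=0\}$ contains $k$ distinct points. Then there are indices $n_1,\ldots,n_k$ and a rational $\eta\in(0,1)$ such that the sets $\{\varphi_{n_i}>0\}$ are disjoint and
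\begin{equation}\label{eq:bad}
\mu(\{f=0,\ \varphi_{n_i}\ge2\eta\})\ge2\eta,\qquad i=1,\ldots,k.
\end{equation}
There are countably many such choices of $(n_1,\ldots,n_k,\eta).$ It suffices to fix one and to show that almost surely no $\mu\in K$ satisfies \eqref{eq:bad}.

Let $\nu\in\P(\S_1)$ and $0<\delta\le\eta^2,$ and put $G_i:=\{|f|\le L\delta/\eta,\ \varphi_{n_i}\ge\eta\}.$ If some $\mu$ with $\rho_\P(\mu,\nu)\le\delta$ satisfies \eqref{eq:bad}, then \eqref{eq:KR} with $r=\delta/\eta$ gives $\nu(G_i)\ge\eta$ for all $i.$

Take points $x_1,\ldots,x_k$ with $\varphi_{n_i}(x_i)\ge\eta,$ and condition on all $U_n$ with $n\notin\{n_1,\ldots,n_k\}.$ Then $f(x_1),\ldots,f(x_k)$ are independent, and $f(x_i)$ is uniform on an interval of length at least $t2^{-n_i}\eta.$ By Markov's inequality and Fubini's theorem,
\[
\mathsf P\{\nu(G_i)\ge\eta\mbox{ for all }i\}\le\eta^{-k}\,\mathsf E\prod_{i=1}^k\nu(G_i)\le\prod_{i=1}^k\frac{2^{n_i+1}L\delta}{t\eta^3}=c\,\delta^k,
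\]
where $c$ depends on neither $\nu$ nor $\delta.$ Since $\dim_HK<k,$ the set $K$ can be covered by countably many balls with radii $\delta_l\le\eta^2$ and with $\sum_l\delta_l^k$ arbitrarily small. Summing the last estimate over such a cover proves the lemma. \hfill$\Box$

\medskip
\underline{Proof of Theorem~\ref{th:dim}.} (i) Since $\S_3$ is separable, $K_\Psi$ is a countable union of sets of finite Hausdorff dimension. Fix $z\in\S_1$ and $r>0,$ and apply Lemma~\ref{lem:generic} to each of these sets with $g=\rho(\,\cdot\,,z)-2r$ and $t=r.$ The marginals are atomless, so almost surely $\mu_s(\{f=0\})=0$ for all $s.$ The open set $\{f<0\}$ lies between $B(z;r)$ and $B(z;2r),$ and its boundary lies in $\{f=0\}.$ This proves (d), and Theorem~\ref{th:equiv} gives the rest.

(ii) If a common base exists, then ${\rm At}(\Psi)$ is a subset of the set $Z$ from (c). Hence it is zero-dimensional.

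Conversely, let ${\rm At}(\Psi)$ be zero-dimensional. Fix a compact set $S\subset\S_3.$ The set $K:=\{\mu_s:s\in S\}$ is compact, and $\dim_HK<k$ for some positive integer $k.$ We claim that for all $z\in\S_1$ and $r,\eta>0$ there are a continuous function $f$ and a number $u>0$ with
\begin{equation}\label{eq:claim}
B(z;r)\subset\{f<0\}\subset B(z;3r),\qquad\mu(\{|f|\le u\})<\eta\quad\mbox{for all }\mu\in K.
\end{equation}

Let $A$ be the set of points $x$ with $\mu(\{x\})\ge\eta/k$ for some $\mu\in K.$ This set is compact. Indeed, let $\mu^{(n)}(\{x_n\})\ge\eta/k,$ where we may assume that $\mu^{(n)}\to\mu$ in $K.$ The closure of each tail of $(x_n)$ has $\mu$-measure at least $\eta/k,$ and therefore so does the set of cluster points. Thus a subsequence converges. The same argument applied to this subsequence shows that its limit belongs to $A.$

By (D2), there is an open set $V$ with $B(z;2r)\subset V\subset B(z;3r)$ and $\partial V\cap A=\emptyset.$ If $V=\S_1,$ take $f\equiv-1$ and $u=1/2.$ Otherwise let $g:=\dist(\,\cdot\,,V)-\dist(\,\cdot\,,\S_1\setminus V).$ This function vanishes only on $\partial V,$ and $g\le-r$ on $B(z;r).$ Choose $t\in(0,r)$ with $|g|>t$ on $A,$ and take a realization of $f=g+t\xi$ for which the conclusion of Lemma~\ref{lem:generic} holds. The inclusions in \eqref{eq:claim} hold. Also $f$ has no zeros in $A,$ so $\mu(\{f=0\})\le(k-1)\eta/k<\eta$ for all $\mu\in K.$ The sets $\{\mu:\mu(\{|f|\le u\})<\eta\}$ are open, increase as $u\downarrow0,$ and cover $K.$ One of them contains $K,$ which proves the claim.

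Apply \eqref{eq:claim} to the points $z_n$ of a dense sequence, with $r=\varepsilon/6$ and with $\eta2^{-n}$ in place of $\eta.$ This gives $f_n$ and $u_n.$ The closed set $F:=\bigcap_n\{|f_n|\ge u_n\}$ satisfies $\mu(F)\ge1-\eta$ for $\mu\in K.$ The sets $F\cap\{f_n<0\}$ are relatively clopen and cover $F,$ so $F$ is $\varepsilon$-split. Lemma~\ref{lem:split} and Theorem~\ref{th:equiv} complete the proof. \hfill$\Box$

\medskip
In the next proof the number of test points grows as the scale decreases. This requires a random function that is unpredictable at all scales. Estimate \eqref{eq:lnd} below is an elementary form of the local nondeterminism of Berman \cite{Be} and Pitt \cite{Pi}. We also need two properties of $\Gamma_h$:
\begin{equation}\label{eq:Gamma}
|\log\delta|=o(\Gamma_h(\delta))\ \mbox{ as }\delta\downarrow0,\qquad
\Gamma_h(\delta/c)\le c^\alpha(\Gamma_h(\delta)+1/\alpha)\ \mbox{ for }c\ge1.
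\end{equation}
The first holds because $h(0+)=0.$ For the second, split the integral at $1/c$ and use $h(r/c)\ge c^{-\alpha}h(r)$ and $h(r)\ge r^\alpha.$

\medskip
\underline{Proof of Theorem~\ref{th:entropy}(i).} We may assume that $M\ge1.$ Let the variables $U_{j,z}$ be independent and uniform on $[0,1],$ and put
\[
\zeta(x):=\sum_{j\ge0}2^{-j/2}\sum_{z\in\mathbb Z^d}U_{j,z}\,(1-|2^jx-z|)^+.
\]
For given $x$ and $j,$ at most $2^d$ terms are nonzero. Hence $0\le\zeta\le2^{d+2},$ and
\[
|\zeta(x)-\zeta(y)|\le2^{d+1}\sum_{j\ge0}2^{-j/2}\min\{1,2^j|x-y|\}\le{\rm const}\cdot|x-y|^{1/2}.
\]
Fix $x_0\in\R^d$ and $R>0.$ Let $t:=2^{-d-2}R$ and $f(x):=|x-x_0|-2R+t\zeta(x).$ Then $B(x_0;R)\subset\{f<0\}\subset B(x_0;2R).$ There is a nonrandom $L$ with $|f(x)-f(y)|\le L|x-y|^{1/2}$ for $|x-y|\le1.$ To obtain (d), it suffices to show for each $\eta\in(0,1)$ that almost surely
\begin{equation}\label{eq:goal}
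\mu(\{f=0\})<3\eta\quad\mbox{for all }\mu\in K_\Psi.
\end{equation}

Let $r_i$ be the largest $r\in(0,1]$ with $h(r)\le\eta/(Mi),$ and let
\[
W_n:=\{(x_1,\ldots,x_n):\ |x_i-x_l|\ge r_i\mbox{ whenever }l<i\}.
\]
We claim that for $(x_1,\ldots,x_n)\in W_n$ and $u>0,$
\begin{equation}\label{eq:lnd}
\mathsf P\{|f(x_i)|\le u\mbox{ for all }i\le n\}\le\prod_{i=1}^n\frac{8u}{t\sqrt{r_i}}.
\end{equation}
Choose $j_i$ and $z_i$ with $r_i/4<2^{-j_i}\le r_i/2$ and $|2^{j_i}x_i-z_i|\le1/2.$ The coefficient of $U_{j_i,z_i}$ in $f(x_i)$ is at least $t\sqrt{r_i}/4.$ Its coefficient in $f(x_l)$ is zero for $l<i,$ because $|2^{j_i}x_l-z_i|\ge3/2.$ In particular, these $n$ variables are distinct. Given all the other variables, $(f(x_1),\ldots,f(x_n))$ is their image under a triangular affine map. Its conditional density is therefore at most $\prod_i4/(t\sqrt{r_i}),$ and \eqref{eq:lnd} follows.

Let $\nu\in K_\Psi$ and $0<\delta\le\eta,$ and put $G:=\{|f|\le L\sqrt{\delta/\eta}\}.$ Suppose that $\mu(\{f=0\})\ge3\eta$ for some $\mu$ with $\rho_\P(\mu,\nu)\le\delta.$ Then $\nu(G)\ge2\eta$ by \eqref{eq:KR}. By \eqref{eq:frost}, any $i-1$ open balls of radius $r_i$ have total $\nu$-measure at most $\eta.$ Integrating successively in $x_n,\ldots,x_1,$ we see that $\nu(G)\ge2\eta$ implies $\nu^{\otimes n}(G^n\cap W_n)\ge\eta^n.$ Markov's inequality, Fubini's theorem, and \eqref{eq:lnd} give
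\[
\mathsf P\{\nu(G)\ge2\eta\}\le\prod_{i=1}^n\sqrt{c\delta/r_i},\qquad c:=\max\{1,\,64L^2t^{-2}\eta^{-3}\}.
\]
For small $\delta,$ let $n$ be the number of indices $i$ with $r_i\ge c\delta.$ Exactly $\lfloor\eta/(Mh(r))\rfloor$ indices satisfy $r_i\ge r.$ Therefore
\[
\sum_{i=1}^n\log\frac{r_i}{c\delta}=\int_{c\delta}^1\Big\lfloor\frac{\eta}{Mh(r)}\Big\rfloor\frac{dr}r\ge\frac\eta M\Gamma_h(c\delta)-|\log(c\delta)|.
\]
By \eqref{eq:Gamma}, the right side is at least $2\kappa\Gamma_h(\delta)$ for all small $\delta,$ where $\kappa>0$ depends on neither $\delta$ nor $\nu.$ Let $\nu$ run through the centers of a minimal cover of $K_\Psi$ by closed balls of radius $\delta.$ We conclude that \eqref{eq:goal} holds outside an event of probability at most $N(K_\Psi,\delta)e^{-\kappa\Gamma_h(\delta)}.$ By \eqref{eq:small}, this bound tends to $0$ along a sequence $\delta\downarrow0.$ Thus (d) holds, and Theorem~\ref{th:equiv} gives the rest. \hfill$\Box$

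\medskip
For statement (ii) we need a small family of diffuse measures such that every set separating two fixed cubes carries one of them. Since $\alpha<d-1,$ we can fix an integer $b\ge2$ with
\[
m:=\lceil b^\alpha\rceil\le b^{d-1}/(64d).
\]
A \emph{$j$-cube}, $j=0,1,\ldots,$ is a set $b^{-j}(z+[0,1)^d)$ with $z\in\mathbb Z^d.$ Its \emph{children} are the $(j+1)$-cubes it contains. A \emph{$j$-domino} is the union of two $j$-cubes that are adjacent along a $(d-1)$-dimensional face. It is convex and has diameter $2b^{-j}.$

\begin{lemma}\label{lem:color}
For every set $\oo\subset\R^d,$ the cubes of all levels can be colored red and blue so that:
\begin{itemize}
\item[{\rm(i)}] every red cube meets $\oo,$ and every blue cube meets $\R^d\setminus\oo;$
\item[{\rm(ii)}] every $j$-domino whose two cubes have different colors contains $m$ disjoint $(j+1)$-dominoes with the same property.
\end{itemize}
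\end{lemma}

\underline{Proof.} For each $n,$ color an $n$-cube red if its center lies in $\oo,$ and blue otherwise. Then, for $j=n-1,\ldots,0,$ color a $j$-cube red if at least half of its children are red, and blue otherwise. There are countably many cubes, so along a subsequence of $n$ the color of each cube is eventually constant. We use the limiting colors. A cube contained in $\oo$ is red, and a cube disjoint from $\oo$ is blue, which gives (i). Moreover, at least half of the children of each cube have the color of that cube.

To prove (ii), we count by canonical paths, as in \cite{JS}. The children of the two cubes form a grid graph with $v=2b^d$ vertices, one side of length $2b,$ and the other sides of length $b.$ At least $v/4$ vertices have each color. Join each red vertex $x$ to each blue vertex $y$ by the shortest path that corrects the coordinates in the order $1,\ldots,d.$ Each of these paths, of which there are at least $v^2/16,$ contains an edge with ends of different colors. If a given edge in direction $i$ lies on the path, then $y_1,\ldots,y_{i-1}$ and $x_{i+1},\ldots,x_d$ are determined. So an edge lies on at most $2bv$ paths, and at least $v/(32b)=b^{d-1}/16$ edges have ends of different colors. Each edge meets fewer than $4d$ edges, itself included. A greedy choice gives at least $b^{d-1}/(64d)\ge m$ such edges without common vertices. \hfill$\Box$

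\medskip
\underline{Proof of Theorem~\ref{th:entropy}(ii).} \emph{Step 1: the measures.} Let $n_j$ be the smallest of the numbers $1,m,m^2,\ldots$ that is at least $1/h(b^{-j}).$ Then
\[
n_0=1,\qquad n_{j+1}/n_j\in\{1,m\},\qquad1/h(b^{-j})\le n_j\le m/h(b^{-j}).
\]
Put $Q_i:=[i,i+1)\times[0,1)^{d-1}$ for $i=0,1,2.$ A \emph{tree} is a sequence $\T=(\T_0,\T_1,\ldots)$ of the following kind. The family $\T_0$ consists of one domino, either $Q_0\cup Q_1$ or $Q_1\cup Q_2.$ The family $\T_{j+1}$ is obtained by choosing $n_{j+1}/n_j$ disjoint $(j+1)$-dominoes in each member of $\T_j.$ Thus $\T_j$ consists of $n_j$ disjoint $j$-dominoes.

Let $\nu_j$ be the uniform distribution on their union. For $i\ge j,$ the measure $\nu_i$ gives mass $1/n_j$ to each member of $\T_j.$ Hence $\nu_i$ converges weakly to a probability measure $\nu_\T,$ and
\begin{equation}\label{eq:approx}
\rho_\P(\nu_\T,\nu_j)\le2b^{-j}.
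\end{equation}
An open ball of radius $r\in(b^{-j-1},b^{-j}]$ meets at most $3^d$ members of $\T_j.$ Therefore
\begin{equation}\label{eq:treefrost}
\nu_\T(B(x;r))\le3^d/n_j\le3^db^\alpha h(r).
\end{equation}

\emph{Step 2: every separating boundary carries one of these measures.} Let $\oo\supset Q_0$ and $\oo\cap Q_2=\emptyset,$ and color the cubes by Lemma~\ref{lem:color}. Then $Q_0$ is red and $Q_2$ is blue, so one of the two initial dominoes has both colors. By Lemma~\ref{lem:color}(ii), there is a tree $\T$ in which every domino has both colors. Each of these dominoes is convex and meets both $\oo$ and its complement, so it meets $\partial\oo.$ The support of $\nu_\T$ thus lies within distance $2b^{-j}$ of $\partial\oo$ for every $j.$ Hence $\nu_\T(\partial\oo)=1.$

\emph{Step 3: the parametrization.} A $j$-domino contains at most $p:=2db^d$ dominoes of level $j+1.$ Given $\T_0,\ldots,\T_{j-1},$ there are therefore at most $p^{n_j}$ choices of $\T_j.$ Put $\ell_{-1}:=1$ and $\ell_j:=\ell_{j-1}/(2p^{n_j}).$ Starting from $[0,1],$ attach to each initial segment $(\T_0,\ldots,\T_j)$ a closed interval of length $\ell_j$ inside the interval attached to $(\T_0,\ldots,\T_{j-1}).$ Do this so that different choices of $\T_j$ receive intervals at distance at least $\ell_j$ from each other. This identifies the trees with the points of a compact set $E\subset[0,1].$ For $s\in E,$ let $\mu_s$ be the measure of the corresponding tree.

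If the trees of $s,s'\in E$ first differ at level $i,$ then $|s-s'|\ge\ell_i$ and $\rho_\P(\mu_s,\mu_{s'})\le4b^{1-i}.$ The latter bound follows from \eqref{eq:approx} for $i\ge1$ and is trivial for $i=0.$ Since $\ell_i\ge b^{j-i}\ell_j$ for $i\le j,$ we get
\begin{equation}\label{eq:onE}
\rho_\P(\mu_s,\mu_{s'})\le4b^{1-j}\max\{1,|s-s'|/\ell_j\},\qquad s,s'\in E,\ j\ge0.
\end{equation}
Extend $s\mapsto\mu_s$ affinely across each gap of $E,$ and as a constant on $[0,\min E]$ and on $[\max E,1].$ Bound \eqref{eq:treefrost} is preserved, so \eqref{eq:frost} holds. Let $|s-s'|\le\ell_j.$ By \eqref{eq:onE}, $\rho_\P(\mu_s,\mu_{s'})\le4b^{1-j}$ if both points lie in $E$ or both lie in the closure of one component of $[0,1]\setminus E.$ In the remaining case we pass through the first and the last points of $E$ between them. Thus
\begin{equation}\label{eq:all}
\rho_\P(\mu_s,\mu_{s'})\le12b^{1-j}\quad\mbox{for all }s,s'\in[0,1]\mbox{ with }|s-s'|\le\ell_j.
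\end{equation}

On $[b^{-i},b^{1-i}],$ $i\ge1,$ we have $h(r)\le b^\alpha h(b^{-i})\le mb^\alpha/n_i.$ Consequently,
\begin{equation}\label{eq:length}
|\log\ell_j|\le\log(2p)\sum_{i=0}^jn_i\le\log(2p)\Big(1+\frac{mb^\alpha}{\log b}\,\Gamma_h(b^{-j})\Big).
\end{equation}
Given $\delta\le1/2,$ take the least $j$ with $12b^{1-j}\le\delta.$ Then $b^{-j}>\delta/(12b^2).$ By \eqref{eq:length}, \eqref{eq:Gamma}, and the inequality $\Gamma_h(\delta)\ge\log2,$ we have $|\log\ell_j|\le C\Gamma_h(\delta),$ where $C$ depends only on $d$ and $\alpha.$ Now \eqref{eq:mod} follows from \eqref{eq:all}. In particular, the measures $\mu_s$ define a weakly continuous kernel $\Psi,$ which is semi-uniform Feller because $\S_2$ is a singleton, and $N(K_\Psi,\delta)\le\lceil e^{C\Gamma_h(\delta)}\rceil.$

\emph{Step 4: there is no common base.} If there were one, Theorem~\ref{th:equiv} would give a zero-dimensional set $Z$ with $\mu_s(Z)=1$ for all $s.$ By (D2), some open set $\oo\supset\bar Q_0$ would satisfy $\bar\oo\cap\bar Q_2=\emptyset$ and $\partial\oo\cap Z=\emptyset.$ By Step~2, $\mu_s(\partial\oo)=1$ for some $s\in E,$ which is a contradiction. \hfill$\Box$

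\end{document}
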